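# A Short Proof of the Trade-off between Payoff and Model Rewards in Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main result of Nguyen, Low, and Jaillet (NeurIPS 2022): under budget constraints, a list of fairness properties determines the payoff and model rewards of collaborating parties, and a linear program computes these rewards. We give a short proof from first principles. One minimization gives existence, and one sum over a set of parties gives both uniqueness and optimality. Zero budgets need no separate treatment. We prove the uniqueness claim exactly as published, from weaker hypotheses. The published properties cannot always be satisfied, as a three-party example shows. The weaker ones always can, and their unique solution is the published allocation.

## 1 Introduction

In collaborative *machine learning* (ML), several parties pool their data to train a better model than each could train alone. Their datasets differ in value, so fairness calls for different rewards. These can be monetary payoffs [7] or models of different quality [9]. The work of Nguyen, Low, and Jaillet [6] allows both: a party that is short of money accepts a weaker model. Its main result [6, Lemma 4.1] says that certain fairness properties single out one such trade-off, which is given by a *linear program* (LP).

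Let us divide the existing arguments relevant to this result into two groups.

**First**, the original proof [6, Apps. G and H] starts from an optimum of the LP. It uses two perturbation arguments to check the fairness properties and two extremal-index arguments for uniqueness. A further analysis of three cases, including a limit for zero budgets, is used to show that some party receives the optimal model. We know of no other published proof.

**Second**, the problem can be recognized as clearing in a financial network, with budgets as cash and unconstrained payoff flows as debts. Eisenberg and Noe [4] obtain clearing vectors from Tarski's fixed-point theorem [12] and relate them to an LP. They prove uniqueness under a regularity condition, which fails when all budgets are zero. Stachurski [11] dispenses with regularity through a convention that selects zero payments in a network without cash, which here would mean no collaboration. Sonin and Sonin [10] describe the multiple solutions through invariant distributions of Markov chains. Closest to our result is the work of Calafiore, Fracastoro, and Proskurnikov [1, Lemma 1]. It shows that the LP optimum is the only clearing vector with a full payer in every sink component of the debt graph. A proof along this route needs that lemma and, in addition, an analysis of the sink components that arise in collaborative ML.

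Our proof uses none of these results, and it involves no fixed-point theorem, eigenvector, or graph decomposition. We consider the allocations in which somebody has the optimal model and everybody without it spends *at least* their budget. A minimal such allocation respects all budgets, and every such allocation dominates all those that respect the budgets. These two facts give the whole result.

Several ingredients are classical. Approaching a solution from above appears in [4, 12], and summing flows over a set of nodes is standard in clearing theory. Comparing one solution with a multiple of another is familiar from the theory of concave monotone maps (see, e.g., [3]). The link between complementarity, extremal elements, and LPs is developed in [2, 5]. Our contribution is to build the party with the optimal model into the minimization, and to close the comparison by a chain of three equalities between coalition values.

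In Sec. 3, we state the characterizations that hold without budgets. In Sec. 4, we state the main theorem, whose complete proof is in App. B. In Sec. 5, we show why the published properties must be relaxed for existence to hold.

## 2 Background

We use the setting of [6]. The parties are $\mathcal N\triangleq\{1,\dots,n\}$ with $n\ge2$, and we write $i$ for $\{i\}$. A *value function* $v$ assigns a real number to each coalition $\mathcal C\subseteq\mathcal N$, with $v(\emptyset)=0$. The *optimal model* has value $v(\mathcal N)$. The marginal contribution of $j$ to $\mathcal C$ is $\Delta_v(j|\mathcal C)\triangleq v(\mathcal C\cup j)-v(\mathcal C)$.

Let $\Pi$ be the set of orderings of $\mathcal N$, and $\Pi_i$ the set of those that begin with $i$. Let $\mathcal P^j_\pi$ be the set of parties before $j$ in $\pi$. The *Shapley value* [8] and the *conditional Shapley value* [6] are
$$
\varphi_j(v)\triangleq\frac1{n!}\sum_{\pi\in\Pi}\Delta_v(j|\mathcal P^j_\pi),\qquad
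\varphi_{j|i}(v)\triangleq\frac1{(n-1)!}\sum_{\pi\in\Pi_i}\Delta_v(j|\mathcal P^j_\pi)\quad(j\ne i).\tag{1}
$$
The latter depends only on the values of coalitions that contain $i$.

## 3 Rewards without Budget Constraints

With unlimited budgets, every party receives the optimal model and only the payoffs remain to be chosen. The two lemmas below are Lemmas 3.1 and 3.7 of [6]. To keep this paper self-contained, we prove both in App. A. They concern rules defined on the vector space of all value functions.

### 3.1 Payoff Rewards

Let $p_i(v)$ be the payoff of party $i$, which is negative if $i$ pays.

**Linearity.** Each $p_i$ is linear in $v$.

**Symmetry.** If $j$ and $k$ have equal marginal contributions to every coalition containing neither, then $p_j(v)=p_k(v)$.

**Dummy party.** If all marginal contributions of $j$ vanish, then $p_j(v)=-v(\mathcal N)$.

**Balance.** $\sum_i p_i(v)=0$.

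**Lemma 3.1.** *Exactly one rule has these properties, namely $p_i(v)=n\varphi_i(v)-v(\mathcal N)$.*

### 3.2 Payoff Flows

Fix a party $i$, and let $p_{ij}(v)$ be the amount that it pays to $j\ne i$.

**Linearity.** Each $p_{ij}$ is linear in $v$.

**Conditional symmetry.** If $j,k\neq i$ have equal marginal contributions to every coalition containing $i$ but neither $j$ nor $k$, then $p_{ij}(v)=p_{ik}(v)$.

**Conditional dummy party.** If $j$ adds no value to any coalition containing $i$, then $p_{ij}(v)=0$.

**Fair cost.** $\sum_{j\ne i}p_{ij}(v)=v(\mathcal N)-v(i)$.

**Lemma 3.2.** *Exactly one rule has these properties, namely $p_{ij}(v)=\varphi_{j|i}(v)$. The resulting net payoff $\sum_{j\ne i}(p_{ji}(v)-p_{ij}(v))$ equals the payoff $p_i(v)$ of Lemma 3.1.*

## 4 Rewards with Budget Constraints

From now on, as in [6], $v$ is monotone under inclusion and party $i$ has a budget $b_i\ge0$. An *adjustment* $\vec v\,'=(v_i')_{i\in\mathcal N}$ gives each party $i$ a function $v_i'$ on the coalitions containing $i$. Party $i$ receives a model of value $v_i'(\mathcal N)$. By Lemma 3.2, its fair payment to $j$ is $\varphi_{j|i}(v_i')$, however $v_i'$ is extended to the other coalitions. Its payoff is therefore
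$$
p_i(\vec v\,')\triangleq\sum_{j\ne i}\big(\varphi_{i|j}(v_j')-\varphi_{j|i}(v_i')\big).
$$
The work of [6] imposes the following properties.

**Budget constraints.** $-p_i(\vec v\,')\le b_i$ for every $i$.

**Feasibility & individual rationality.** $v(i)\le v_i'(\mathcal C)\le v(\mathcal C)$ whenever $i\in\mathcal C$.

**Marginal contribution consistency.** For every $i$, there is $\lambda_i\ge0$ such that $\Delta_{v_i'}(j|\mathcal C)=\lambda_i\Delta_v(j|\mathcal C)$ whenever $i\in\mathcal C$ and $j\notin\mathcal C$. The main text of [6] asks for $\lambda_i>0$, whereas its LP and its appendix allow $\lambda_i=0$. We use the weaker requirement.

**Budget efficiency.** (a) If $-p_i(v)\le b_i$, then $v_i'(\mathcal N)=v(\mathcal N)$. (b) If $-p_i(v)>b_i$, then $-p_i(\vec v\,')=b_i$.

We need only the following consequence of the last property.

**Relaxed budget efficiency.** Every party $i$ receives the optimal model or has $-p_i(\vec v\,')=b_i$, and at least one party receives the optimal model.

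To see that it is a consequence, note that each party falls under (a) or (b). By balance, some party has $-p_i(v)\le0\le b_i$ and so falls under (a).

Let us abbreviate $a_{ij}\triangleq\varphi_{j|i}(v)$ for $j\neq i$, $a_{ii}\triangleq0$, and $c_i\triangleq v(\mathcal N)-v(i)$. Monotonicity gives $a_{ij}\ge0$, and fair cost gives $\sum_j a_{ij}=c_i$. The LP of [6] is
$$
\text{maximize }\sum_i c_i\lambda_i\quad\text{subject to}\quad \boldsymbol\lambda\in[0,1]^n,\qquad c_i\lambda_i-\sum_j\lambda_ja_{ji}\le b_i\ \ \forall i\in\mathcal N.\tag{P}
$$
If $c_i=0$, then $v(\mathcal C)=v(i)$ for all $\mathcal C\ni i$, so $\lambda_i$ affects neither (P) nor the formulas (2) below. **We set $\lambda_i=1$ whenever $c_i=0$.**

**Theorem 4.1.** *For every monotone $v$ and all budgets $b_i\ge0$, the program (P) has a unique optimal solution $\boldsymbol\lambda^*$. Exactly one adjustment satisfies the budget constraints, feasibility & individual rationality, marginal contribution consistency, and relaxed budget efficiency. This adjustment and its fair payoff flows are*
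$$
v_i'(\mathcal C)=\lambda_i^*v(\mathcal C)+(1-\lambda_i^*)v(i),\qquad p_{ij}(v_i')=\lambda_i^*\varphi_{j|i}(v)\qquad(i\in\mathcal C,\ j\ne i).\tag{2}
$$
*It also satisfies clause (b) of budget efficiency.*

The proof is in App. B. The published properties imply those of the theorem, so the published characterization follows at once.

**Corollary 4.2** (Lemma 4.1 of [6])**.** *Any adjustment that satisfies the properties exactly as published is given, together with its payoff flows, by (2).*

*Remark* 4.3. The work of [6] also asserts that (2) always satisfies the published properties. We do not prove this, because it is false (Sec. 5). By Theorem 4.1, it is true whenever any adjustment satisfies them.

*Remark* 4.4. The theorem includes the *weak efficiency* of the LP optimum [6, Remark 4.2]: some party receives the optimal model. If some budget is positive, this half of relaxed budget efficiency follows from the other half, because expenses sum to zero and so cannot all equal the budgets.

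## 5 Examples

We use additive value functions $v(\mathcal C)=\sum_{i\in\mathcal C}w_i$, for which $a_{ij}=w_j$ when $j\neq i$. With factors $\boldsymbol\lambda$, the expense of party $i$ is
$$
-p_i(\vec v\,')=\lambda_i\sum_jw_j-w_i\sum_j\lambda_j.
$$

**First, budget efficiency as published can be unsatisfiable.** Let $\boldsymbol w=(1,4,5)$, and give every party the same budget $\beta\in[0,10/13)$. The unadjusted expenses are $(7,-2,-5)$. Clause (a) forces $\lambda_2=\lambda_3=1$, and clause (b) forces $9\lambda_1-2=\beta$. Party 2 then spends
$$
2-4\lambda_1=(10-4\beta)/9>\beta.
$$
The cause is that clause (a) counts revenue that party 1 cannot pay. In the original proof [6, App. G.2, Statement 1], the expense is bounded from below where an upper bound is needed.

**Second, uniqueness needs a party with the optimal model.** Keep these weights and take $\beta=0$. For every $s\in[0,1]$, the factors $s\,(1/5,4/5,1)$ make each party spend exactly its budget. Only $s=1$ gives anybody the optimal model.

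**Third, zero factors must be allowed.** With $\boldsymbol w=(0,1)$ and zero budgets, party 1 spends $\lambda_1$, which forces $\lambda_1=0$.

## 6 Conclusion

The allocation of Nguyen, Low, and Jaillet is both the greatest one that respects the budgets and the least one in which somebody has the optimal model and everybody without it spends at least their budget. Starting from the second description gives existence, uniqueness, optimality in the LP, and weak efficiency together, for all nonnegative budgets.

## A Proof of Lemmas 3.1 and 3.2

The argument is Shapley's [8].

**Existence.** For both rules, linearity and the dummy property are immediate from (1). Symmetry follows by exchanging $j$ and $k$ in each ordering. Along any ordering, the marginal contributions sum to $v(\mathcal N)$, which gives balance. Along an ordering in $\Pi_i$, those of the parties other than $i$ sum to $v(\mathcal N)-v(i)$, which gives fair cost.

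**Uniqueness.** For nonempty $\mathcal T\subseteq\mathcal N$, let $u_{\mathcal T}(\mathcal C)$ be $1$ if $\mathcal T\subseteq\mathcal C$ and $0$ otherwise. With coalitions listed by size, the matrix $(u_{\mathcal T}(\mathcal C))$ is triangular with unit diagonal. These functions therefore form a basis, and it suffices to determine each rule on them.

For payoffs, the dummy property fixes the amounts of the parties outside $\mathcal T$. The parties in $\mathcal T$ receive a common amount by symmetry, and balance fixes it. For flows from $i$, the parties outside $\mathcal T\cup i$ receive $0$. The parties in $\mathcal T\setminus i$, if any, receive a common amount by conditional symmetry, and fair cost fixes it.

**Net payoff.** Grouping the orderings by their first party gives $n\varphi_i(v)=v(i)+\sum_{j\ne i}\varphi_{i|j}(v)$. Hence the revenue of $i$ is $n\varphi_i(v)-v(i)$. Subtracting its cost $v(\mathcal N)-v(i)$ leaves $p_i(v)$. $\square$

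## B Proof of Theorem 4.1

### B.1 From Adjustments to Factors

Let $\Lambda\triangleq\{\boldsymbol\lambda\in[0,1]^n:\lambda_i=1\text{ whenever }c_i=0\}$. Feasibility & individual rationality give $v_i'(i)=v(i)$. Adding the other members of $\mathcal C$ one at a time, marginal contribution consistency then gives
$$
v_i'(\mathcal C)=v(i)+\lambda_i\big(v(\mathcal C)-v(i)\big).\tag{3}
$$
If $c_i>0$, feasibility at $\mathcal C=\mathcal N$ forces $\lambda_i\le1$, so $\boldsymbol\lambda\in\Lambda$. Conversely, (3) satisfies both properties for every $\boldsymbol\lambda\in\Lambda$.

Under (3), party $i$ receives the optimal model exactly when $\lambda_i=1$. By (1), it pays $\lambda_ia_{ij}$ to $j$, so its expense $-p_i(\vec v\,')$ is
$$
e_i(\boldsymbol\lambda)\triangleq\sum_j(\lambda_ia_{ij}-\lambda_ja_{ji})=c_i\lambda_i-\sum_j\lambda_ja_{ji}.
$$
We regard the $e_i$ as linear functions on $\mathbb R^n$. They sum to zero, and $e_i$ is nonincreasing in every coordinate other than the $i$-th. Define
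$$
\begin{aligned}
\mathcal F&\triangleq\{\boldsymbol\lambda\in\Lambda:\ e_i(\boldsymbol\lambda)\le b_i\text{ for all }i\},\\
\mathcal G&\triangleq\{\boldsymbol\lambda\in\Lambda:\ \max_i\lambda_i=1,\text{ and each }i\text{ has }\lambda_i=1\text{ or }e_i(\boldsymbol\lambda)\ge b_i\}.
\end{aligned}
$$
Then $\mathcal F$ is the feasible set of (P), and the adjustments with the four properties of the theorem are those given by (3) with $\boldsymbol\lambda\in\mathcal F\cap\mathcal G$.

### B.2 Existence

**Lemma B.1.** *The set $\mathcal F\cap\mathcal G$ is nonempty.*

*Proof.* The set $\mathcal G$ is compact and contains $\mathbf 1=(1,\dots,1)$. Let $\boldsymbol\lambda$ minimize $\sum_i\lambda_i$ over $\mathcal G$, and suppose that $e_k(\boldsymbol\lambda)>b_k$ for some $k$. Then $c_k\lambda_k>0$. As expenses sum to zero, some $h\ne k$ has $e_h(\boldsymbol\lambda)<0\le b_h$, and hence $\lambda_h=1$.

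Now lower $\lambda_k$ slightly. Party $k$ still exceeds its budget, no other expense decreases, and $\lambda_h$ is still $1$. The new vector is therefore in $\mathcal G$, contradicting minimality. So $\boldsymbol\lambda\in\mathcal F$. $\square$

### B.3 Uniqueness and Optimality

Every coalition that contains $i$ but not $j$ equals $\mathcal P_\pi^j$ for some $\pi\in\Pi_i$. Since all terms in (1) are nonnegative,
$$
a_{ij}=0\quad\Longrightarrow\quad v(\mathcal C\cup j)=v(\mathcal C)\ \text{ for every }\mathcal C\ni i.\tag{4}
$$

**Lemma B.2.** *If $\boldsymbol\mu\in\mathcal F$ and $\boldsymbol\lambda\in\mathcal G$, then $\mu_k\le\lambda_k$ for every $k$.*

*Proof.* Suppose that $\mu_k>\lambda_k$. Choose $t>1$ with $\mu_k>t\lambda_k$, and choose $h$ with $\lambda_h=1$. Put
$$
\boldsymbol x\triangleq\boldsymbol\mu-t\boldsymbol\lambda,\qquad \mathcal S\triangleq\{i:x_i>0\},
$$
so that $k\in\mathcal S$ and $x_h<0$. Each $i\in\mathcal S$ has $\lambda_i<1$, and therefore $e_i(\boldsymbol x)\le b_i-tb_i\le0$. When we sum over $\mathcal S$, the flows inside $\mathcal S$ cancel:
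$$
0\ \ge\ \sum_{i\in\mathcal S}e_i(\boldsymbol x)\ =\ \sum_{i\in\mathcal S}\sum_{j\notin\mathcal S}\big(x_ia_{ij}+|x_j|\,a_{ji}\big).
$$
Every product on the right is nonnegative, so all of them vanish. In particular, $a_{kj}=0$ for all $j\notin\mathcal S$, and $a_{hi}=0$ for all $i\in\mathcal S$.

Starting from $\{k\}$, add $h$, then the rest of $\mathcal S$, and then all remaining parties. By (4), no addition changes the value:
$$
v(k)=v(\{k,h\})=v(\mathcal S\cup h)=v(\mathcal N).
$$
Thus $c_k=0$, so $\lambda_k=1$. This contradicts $\lambda_k<\mu_k\le1$. $\square$

*Proof of Theorem 4.1.* By Lemmas B.1 and B.2, $\mathcal F\cap\mathcal G$ consists of a single point $\boldsymbol\lambda^*$, which is the coordinatewise greatest element of $\mathcal F$. The objective of (P) has a positive coefficient on every coordinate that is not fixed in $\Lambda$, so $\boldsymbol\lambda^*$ is its unique maximizer. App. B.1 now gives the unique adjustment and its flows (2).

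For clause (b), let $-p_i(v)=e_i(\mathbf 1)>b_i$. If $\lambda_i^*=1$, then $e_i(\boldsymbol\lambda^*)\ge e_i(\mathbf 1)>b_i$, contradicting $\boldsymbol\lambda^*\in\mathcal F$. Hence $\lambda_i^*<1$, and $\boldsymbol\lambda^*\in\mathcal F\cap\mathcal G$ gives $e_i(\boldsymbol\lambda^*)=b_i$. $\square$
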